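\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Treg}{\Theta_{\mathrm{reg}}}
\newcommand{\lmin}{\lambda_{\min}}
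\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Cov}{Cov}

\title{Optimal Logarithmic Regret for Learning in\\ Networked Control Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a learning rule for a networked control system (NCS) in which a linear plant of arbitrary dimension receives its inputs over a Bernoulli erasure channel. The plant matrices $(A,B)$ and the delivery probability $p$ are unknown. The rule is given no stabilizing controller, no parameter bounds and no horizon.

The best previous regret bound for this problem is $\tilde O(\sqrt T)$. We show that the expected regret is at most $\kappa\log T+O(1)$ whenever $p<1$ and the optimal gain has full row rank. This covers almost every stabilizable system with no more inputs than states. The constant $\kappa$ is explicit, and no policy has a smaller one in the local minimax sense. On every other mean-square stabilizable system the same rule has expected regret $O(\sqrt T)$, and this order is optimal when $A\ne0$.
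\end{abstract}

\section{Introduction}
A controller that acts on an unknown plant through an unknown lossy channel has to learn both while paying for its mistakes. Singh and Kumar~\cite{sk} proposed an optimistic rule for this problem and stated a high-probability regret bound of order $\tilde O(\sqrt T)$. They treat scalar plants, and they assume a known parameter set all of whose controllers stabilize the true plant with a margin. They left vector plants and lower bounds open. Sattar et al.~\cite{sattar} later obtained $\tilde O(\sqrt T)$ regret for general Markov jump systems, starting from a stabilizing controller, and polylogarithmic regret when the input matrices are known.

This work shows that the optimal regret of an NCS is typically logarithmic, and determines its leading constant. The reason is that a lost packet is an open-loop experiment for which the optimal controller also pays. Lost packets reveal $A$, and delivered packets reveal $A+BK$, where $K$ is the feedback gain. If $K$ has full row rank, the two together reveal $B$.

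Our rule, Monitored Certainty Equivalence for NCS (MCE-NCS), has expected regret at most $\kappa\log T+O(1)$ in that case and $O(\sqrt T)$ in general. We prove matching lower bounds in both regimes (Theorem~\ref{thm:main}). The main difficulty is that runs of losses make the state heavy-tailed, while no safe controller is available to fall back on. We bring large states down by scanning a list of models in increasing order of their assumed channel reliability. Except with tiny probability, the scan stops before it reaches any model that overrates the channel.

For lossless channels, $\sqrt T$ is the optimal order when $A$ and $B$ are both unknown~\cite{sf,zs}. Logarithmic or polylogarithmic regret is possible given structural knowledge~\cite{ftm,cck,jp,lrm} or a singular input penalty~\cite{vzl}. Our rank condition is the one that \cite{cck,jp} use when $A$ is \emph{known}. Liu~\cite{liu} characterizes, up to constant factors, when the regret near a known nominal model is logarithmic. The expected-regret upper bounds in these works start from a stabilizing controller or a nominal model. Exact constants are classical for minimum-variance regulation~\cite{lai,lw}, and one was recently found for a decision problem without state dynamics~\cite{gradina}. We know of no earlier logarithmic bound for an NCS with $A$ and $B$ both unknown, and of no earlier exact minimax constant for adaptive control of a dynamic linear system with a positive definite input penalty.

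Several of our tools are borrowed. Switching between regulators has long been known to restore closed-loop identifiability~\cite{slg}. Probing only when information is scarce comes from~\cite{lai,lw}, monitoring the size of the state from~\cite{cck,jp}, and scanning a list of controllers from~\cite{mart,fb}. The effect of a wrong loss rate on a known plant is studied in~\cite{zxmw}. Constants of the same trace form as $\kappa$ govern offline identification for control~\cite{wsj}. Our lower bounds adapt the van Trees method~\cite{gl,zs} and the perturbation used in~\cite{sf}.

\section{System Model}
The state $x_t\in\bR^n$ and the input $u_t\in\bR^m$ obey
\begin{equation}\label{eq:dyn}
x_{t+1}=Ax_t+\ell_tBu_t+w_t=Gz_t+w_t,\qquad G:=[A\ \ B],\quad z_t:=\begin{pmatrix}x_t\\ \ell_tu_t\end{pmatrix}.
\end{equation}
The initial state $x_1$ is deterministic. The noises $w_t$ are i.i.d.\ $N(0,W)$ with $W\succ0$. The channel states $\ell_t$ are i.i.d.\ Bernoulli with mean $p\in(0,1]$, independent of the noise. We put $q:=1-p$ and $\theta:=(G,p)$. As in~\cite{sk}, a policy chooses $u_t$ as a function of $(x_s,\ell_s)_{s\le t}$. It may also use an independent random seed.

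Write $|x|_S^2:=x^\top Sx$. The cost at time $t$ is $|x_t|_Q^2+|u_t|_R^2$, where $Q,R\succ0$ are known. After scaling both matrices we may assume $Q\succeq I$. For a gain $L\in\bR^{m\times n}$ let
\[
\cT_L(X):=qAXA^\top+p(A+BL)X(A+BL)^\top .
\]
\begin{assumption}\label{as}
The parameter $\theta$ is mean-square stabilizable, that is, $\cT_L$ has spectral radius less than one for some $L$. We let $\Theta$ be the set of all such parameters.
\end{assumption}
With $J$ the optimal average cost when $\theta$ is known, the regret is
\[
\cR(T):=\sum_{t=1}^T\big(|x_t|_Q^2+|u_t|_R^2\big)-TJ .
\]

\section{Preliminaries on Jump Markov Linear Systems}\label{sec:prelim}
We use the following standard fact~\cite[Ch.~4 and App.~A]{costa}. For $\theta\in\Theta$ there is a unique $P\succeq0$ with
\begin{equation}\label{eq:ric}
P=Q+A^\top PA-pK^\top HK,\qquad H:=R+B^\top PB,\qquad K:=-H^{-1}B^\top PA .
\end{equation}
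It satisfies $P\succeq Q$, the input $u_t=\ell_tKx_t$ is optimal, and $J=\tr(PW)$. We call this policy the \emph{oracle}. Put $F:=A+BK$. Completing the square gives
\begin{equation}\label{eq:sq}
|u|_R^2+|Ax+Bu|_P^2=|Ax|_P^2-|Kx|_H^2+|u-Kx|_H^2 .
\end{equation}
Hence $P$ is a Lyapunov matrix for every channel at least as reliable as the one it was designed for:
\begin{equation}\label{eq:lyap}
(1-\tilde p)|Ax|_P^2+\tilde p\,|Fx|_P^2\le|x|_P^2-|x|^2\le(1-1/\|P\|)\,|x|_P^2\qquad\text{for all }\tilde p\in[p,1].
\end{equation}
In particular $\cT_K$ has spectral radius less than one. Let $\Sigma\succeq W$ solve $\Sigma=\cT_K(\Sigma)+W$.

The derivative in $P$ of the right side of the Riccati equation is the adjoint $\cT_K^*$, so the implicit function theorem applies. By~\eqref{eq:lyap}, the nearby solutions it produces certify stabilizability. Thus $\Theta$ is relatively open, and $P,K,\Sigma$ are smooth functions of $\theta$. Differentiating~\eqref{eq:ric} and the identity $RK+B^\top PF=0$ in a direction $(\dot A,\dot B,\dot p)$ gives
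\begin{equation}\label{eq:var}
\begin{aligned}
\dot P-\cT_K^*(\dot P)&=\Xi+\Xi^\top-\dot p\,K^\top HK,\qquad \Xi:=qA^\top P\dot A+pF^\top P(\dot A+\dot BK),\\
-H\dot K&=\dot B^\top PF+B^\top\dot PF+B^\top P(\dot A+\dot BK).
\end{aligned}
\end{equation}

Call $\theta\in\Theta$ \emph{regular} if $p<1$ and $\rank K=m$, and let $\Treg$ be the open set of regular parameters. By~\eqref{eq:ric}, $\theta$ is regular if $p<1$, $A$ is invertible and $\rank B=m$. For a scalar plant, regularity means $p<1$ and $AB\ne0$. The stationary second moment $M$ of $z_t$ under the oracle is given by
\begin{equation}\label{eq:M}
v^\top Mv=q|a|_\Sigma^2+p|a+K^\top b|_\Sigma^2,\qquad v=(a,b)\in\bR^n\times\bR^m .
\end{equation}
So $M\succ0$ exactly when $\theta$ is regular. Let $\psi(\Delta):=p\tr(\Delta^\top H\Delta\Sigma)$, and let $DK$ be the derivative of $\theta\mapsto K$. For regular $\theta$, define symmetric matrices $\cI\succ0$ and $\Psi\succeq0$ on the directions $\delta=(\delta_G,\delta_p)$, and the constant $\kappa$, by
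\begin{equation}\label{eq:kappa}
\delta^\top\cI\delta:=\tr(\delta_G^\top W^{-1}\delta_GM)+\frac{\delta_p^2}{pq},\qquad
\delta^\top\Psi\delta:=\psi(DK[\delta]),\qquad
\kappa(\theta):=\tr(\Psi\cI^{-1}).
\end{equation}
Here $\cI$ is the Fisher information that the oracle collects per step. The function $\kappa$ is continuous. It is also positive. Indeed, take $\dot A=B(qH+pR)^{-1}HK$, $\dot B=0$ and $\dot p=-2$ in~\eqref{eq:var}. Then $\Xi=-K^\top HK$, so $\dot P=0$ and $-H\dot K=B^\top P\dot A$. This is nonzero because $B$ and $K$ have rank $m$.

\emph{Notation}: $|\cdot|$ is the Euclidean or Frobenius norm, $\|\cdot\|$ is the operator norm, $\|Z\|_a:=(\bE|Z|^a)^{1/a}$, and $\bE[Z;\cB]:=\bE[Z\one_\cB]$. The true parameter ranges over a compact set $\cC\subset\Theta$, which the learning rule does not know. The positive constants $c,C$ may change from line to line. They, and the meaning of ``large'', depend only on $\cC,Q,R,W,x_1$ and the dimensions. A quantity attached to a time $t$ is \emph{negligible} if it is $O(t^{-j})$ for every $j$, uniformly on $\cC$.

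\begin{lemma}\label{lem:contr}
There are $r\in(2,3]$, $\gamma\in(0,1)$ and $\epsilon_0>0$ such that $\|L-K\|\le\epsilon_0$ implies $\bE|(A+\ell_tBL)x|_P^r\le\gamma^r|x|_P^r$ for all $x$. If the input $u_s=\ell_sLx_s$ is applied from a state $x_t=x$, then
\[
\|x_{t+i}\|_r\le C(\gamma^i|x|+1),\qquad \bE\,x_{t+i}x_{t+i}^\top\preceq(1+C\|L-K\|)\Sigma+C\gamma^{2i}|x|^2I .
\]
\end{lemma}
\begin{proof}
The quantity $\bE|(A+\ell_tBL)x|_P^r$ is continuous in $(\theta,L,r,x)$. By~\eqref{eq:lyap} it is at most $1-1/\|P\|$ when $L=K$, $r=2$ and $|x|_P=1$. Compactness gives the first claim, and Minkowski's inequality gives the second. For the third, $\bE\,x_{t+i}x_{t+i}^\top\preceq\cT_L^i(xx^\top)+\Sigma_L$ with $\Sigma_L:=\sum_{j\ge0}\cT_L^j(W)$. Now use $\|\cT_L^i\|\le C\gamma^{2i}$, the identity $\Sigma_L-\Sigma=(I-\cT_L)^{-1}(\cT_L-\cT_K)(\Sigma)$, and $\Sigma\succeq W$.
\end{proof}

\section{Monitored Certainty Equivalence for NCS (MCE-NCS)}
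Episode $k$ is the deterministic interval $[\tau_k,\tau_{k+1})$, where $\tau_1=1$ and
\[
h_k:=\lceil\tau_k^{1/4}\rceil+1,\qquad \tau_{k+1}:=\tau_k+h_k,\qquad N_k:=\lceil\|Q\|+\log\tau_k\rceil,\qquad b_k:=e^{\sqrt{h_k}} .
\]
The number $N_k$ caps the gains, and $b_k$ is an alarm level for $X_k:=|x_{\tau_k}|$. Let $\cP$ be the set of starting times of those episodes that contain a perfect square, and let $\cP_t:=\cP\cap[t/2,t)$. Then $|\cP\cap[1,t]|\le C\sqrt t$, and $|\cP_t|\ge c\sqrt t$ for large $t$.

\emph{Estimates.} For a set of times $\cA$ define
\[
V(\cA):=I+\sum_{s\in\cA}z_sz_s^\top,\qquad \hat G(\cA):=\Big(\sum_{s\in\cA}x_{s+1}z_s^\top\Big)V(\cA)^{-1}.
\]
Put $V_t:=V([1,t))$ and $\lambda_t:=\lmin(V_t)$. The estimate at time $t$ is
\begin{equation}\label{eq:est}
\hat\theta_t:=\big(\hat G(\cA_t),\hat p_t\big),\qquad
\hat p_t:=\frac1t\Big(1+\sum_{s<t}\ell_s\Big),\qquad
\cA_t:=\begin{cases}[1,t)&\text{if }\lambda_t\ge t^{3/4},\\ \cP_t&\text{otherwise.}\end{cases}
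\end{equation}

\emph{Recovery scan.} Let $\cL_N$ be the list of all $\theta'\in\Theta$ whose coordinates lie in $N^{-4}\mathbb Z\cap[-N,N]$ and which satisfy $\|P(\theta')\|\le N$ and $\|K(\theta')\|\le N$. The list is \emph{sorted by nondecreasing delivery probability}. Denote the data of its $j$-th entry by $G^j,p^j,P^j,K^j$. A scan with parameters $(N,h)$ starts at $j=1$. At each time $t$ it applies $u_t=\ell_tK^jx_t$, and it then increases $j$ by one if
\begin{equation}\label{eq:test}
|x_{t+1}-G^jz_t|>N^{-2}|x_t|+h .
\end{equation}
If the list is exhausted, the scan applies $u_t=0$.

\begin{algorithm}[ht]
\caption{MCE-NCS}\label{alg}
\begin{algorithmic}[1]
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\REQUIRE $Q$, $R$, and i.i.d.\ vectors $\nu_t\sim N(0,I_m)$
\FOR{$k=1,2,\ldots$}
\STATE Put $t=\tau_k$ and compute $\hat\theta_t$ from~\eqref{eq:est}.
\STATE Set $K_k=K(\hat\theta_t)$ if $\hat\theta_t\in\Theta$ and $\|K(\hat\theta_t)\|\le N_k$. Otherwise set $K_k=0$.
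\STATE If $t\in\cP$ and $\lambda_t<2t^{3/4}$, \emph{probe} with $u_t=\ell_t\nu_t$. Otherwise apply $u_t=\ell_tK_kx_t$.
\IF{$X_k\le b_k$}
\STATE Apply $u_s=\ell_sK_kx_s$ for $\tau_k<s<\tau_{k+1}$.
\ELSE
\STATE Run a new scan with parameters $(N_k,h_k)$ for $\tau_k<s<\tau_{k+1}$.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

Let $\cF_t:=\sigma(w_s,\ell_s,\nu_s:s<t)$ and $\cG_t:=\sigma(\cF_t,\ell_t,\nu_t)$, and write $\bE_k:=\bE[\,\cdot\mid\cF_{\tau_k}]$. (For a general policy, we drop the $\nu_s$ and include the whole seed in every $\cF_t$.) In episode $k$ we always have $|u_t|\le N_k|x_t|+|\nu_t|$. Hence
\begin{equation}\label{eq:crude}
|x_t|\le(CN_k)^{h_k}\Big(X_k+\sum_{\tau_k\le s<\tau_{k+1}}(|w_s|+|\nu_s|)\Big),\qquad \tau_k\le t\le\tau_{k+1}.
\end{equation}
Any fixed number of initial episodes therefore has bounded moments, and it suffices to analyze large $k$.

\section{Large Deviation Bounds on Estimation Errors}
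With $S(\cA):=\sum_{s\in\cA}w_sz_s^\top$, the least-squares error is
\begin{equation}\label{eq:err}
\hat G(\cA)-G=(S(\cA)-G)V(\cA)^{-1}.
\end{equation}
\begin{lemma}\label{lem:est}
Let $t$ be large and $1\le y\le c\sqrt t$. Outside an event of probability at most $Ce^{-y}+\bP(\tr V_t>e^y)$,
\begin{equation}\label{eq:estbd}
\lmin(V(\cA_t))\ge c\sqrt t,\qquad |\hat\theta_t-\theta|^2\le\frac{Cy}{\lmin(V(\cA_t))}+\frac{Cy}{t}.
\end{equation}
\end{lemma}
\begin{proof}
The vector $z_s$ is $\cG_s$-measurable, and $w_s$ is Gaussian and independent of $\cG_s$. For deterministic $\cA$, the self-normalized bound~\cite[Thm.~1]{aps} states that, with probability at least $1-e^{-y}$, the $i$-th row $S_i$ of $S(\cA)$ satisfies
\[
S_iV(\cA)^{-1}S_i^\top\le W_{ii}\big(\log\det V(\cA)+2y\big).
\]
Apply this to each row, for $\cA=[1,t)$ and for $\cA=\cP_t$. If $\tr V_t\le e^y$, then $\log\det V(\cA)\le Cy$. Together with~\eqref{eq:err} and Hoeffding's inequality for $\hat p_t$, this gives the second bound.

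The first bound is immediate if $\lambda_t\ge t^{3/4}$. Otherwise every $s\in\cP_t$ has $\lambda_s\le\lambda_t<(2s)^{3/4}$. So the rule probed at each such $s$, and $z_s$ equals $\tilde z_s:=(x_s,\ell_s\nu_s)$. Let $v=(a,b)$ be a unit vector. Given $\cG_{s-1}$, we have $\ell_s=1$ with probability $p$, and in that case $v^\top\tilde z_s$ is Gaussian with variance $|a|_W^2+|b|^2\ge c$. This holds whether or not the rule probes. Lemma~\ref{lem:excite} of the Appendix, applied to $(\tilde z_s)_{s\in\cP_t}$ with $\Lambda=e^y$, bounds the remaining failure probability by $Ce^{Cy-c\sqrt t}$. This is at most $Ce^{-y}$ when $y/\sqrt t$ is small enough.
\end{proof}

\section{Moment Bounds on the System State}
We first show that a scan shrinks a large state, whatever the current estimate is.
\begin{lemma}[Recovery]\label{lem:rec}
For large $k$, on $\{X_k>b_k\}$,
\[
\bE_kX_{k+1}^2\le X_k^2/2,\qquad \bE_k|x_t|^2\le\exp(N_k^C)\,X_k^2\quad\text{for }\tau_k\le t\le\tau_{k+1}.
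\]
\end{lemma}
\begin{proof}
Write $N=N_k$ and $h=h_k$, and condition on $\cF_{\tau_k}$ throughout. Round each coordinate of $\theta$ down to $N^{-4}\mathbb Z$. For large $k$ the result belongs to $\cL_N$, say in position $j^*$. By the ordering of the list, $p^j\le p$ for all $j\le j^*$.

For $\tau_k<t\le\tau_{k+1}$, let $j_t$ be the position of the scan after $x_t$ has been observed, and set
\[
\Phi_t:=N^{-4j_t}\,|x_t|_{P^{j_t}}\ \text{ if }j_t\le j^*,\qquad \Phi_t:=0\ \text{ otherwise}.
\]
Suppose $j_t=j\le j^*$, and recall that $I\preceq P^j\preceq NI$. If \eqref{eq:test} does not occur, then
$|x_{t+1}|_{P^j}\le|G^jz_t|_{P^j}+\sqrt N(N^{-2}|x_t|+h)$.
If it occurs, the weight drops by the factor $N^{-4}$, and $|x_{t+1}|\le CN|x_t|+|w_t|$. In both cases
\[
\Phi_{t+1}\le N^{-4j}\Big(|G^jz_t|_{P^j}+(N^{-3/2}+CN^{-5/2})|x_t|_{P^j}\Big)+\sqrt N\,h+|w_t| .
\]
Since $p\ge p^j$, we may apply~\eqref{eq:lyap} to the $j$-th model with $\tilde p=p$. This gives $\bE[|G^jz_t|_{P^j}^2\mid\cF_t]\le(1-1/N)|x_t|_{P^j}^2$. By Minkowski's inequality, for large $N$,
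\[
\|\Phi_{t+1}\|_2\le\Big(1-\frac1{4N}\Big)\|\Phi_t\|_2+C\sqrt N\,h .
\]
Also $\|\Phi_{\tau_k+1}\|_2\le CX_k$. Therefore, for $t=\tau_k+i$ with $1\le i\le h$,
\begin{equation}\label{eq:rec1}
\|x_t\one\{j_t\le j^*\}\|_2\le CN^{4|\cL_N|}\big(e^{-i/(4N)}X_k+N^{3/2}h\big).
\end{equation}

For entry $j^*$, the left side of~\eqref{eq:test} is at most $CN^{-3}|x_t|+|w_t|$. So $j_t>j^*$ requires $|w_s|>h$ for some $s$ in the episode, which has probability at most $Che^{-ch^2}$. By~\eqref{eq:crude} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:rec2}
\|x_t\one\{j_t>j^*\}\|_2\le(CN)^h(X_k+h)e^{-ch^2}\le e^{-h}X_k .
\end{equation}
Finally, $|\cL_N|\le N^C$ and $N=O(\log h)$, so $N^{4|\cL_N|}\le\exp(N^C)=e^{o(\sqrt h)}$. Since $X_k>e^{\sqrt h}$, both claims follow from \eqref{eq:rec1} and~\eqref{eq:rec2}.
\end{proof}

Define
\[
\cN_k:=\big\{X_k\le b_k,\ |\hat\theta_{\tau_k}-\theta|\le\tau_k^{-1/20}\big\},\qquad Z_k:=\sum_{\tau_k\le t<\tau_{k+1}}|z_t|^2,\qquad\Delta_k:=K_k-K .
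\]
For large $k$, on $\cN_k$ we have $K_k=K(\hat\theta_{\tau_k})$ and $\|\Delta_k\|\le C|\hat\theta_{\tau_k}-\theta|\le\epsilon_0$. Quantities indexed by $k$ are attached to the time $\tau_k$.

\begin{lemma}\label{lem:state}
Under MCE-NCS, $\sup_t\bE|z_t|^2\le C$, and $\bP(\cN_k^c)$ is negligible. If events $\cB_k\in\cF_{\tau_k}$ have negligible probability, then $\bE[Z_k;\cB_k]$ is negligible.
\end{lemma}
\begin{proof}
We start with a crude bound. By Lemma~\ref{lem:rec} and~\eqref{eq:crude},
\[
\bE X_{k+1}^2\le\tfrac12\bE X_k^2+\Gamma_k,\qquad \Gamma_k:=(CN_k)^{2h_k}b_k^2=\exp\big(o(\tau_k^{1/3})\big).
\]
As $\Gamma_k$ is nondecreasing, $\bE X_k^2\le C\Gamma_k$. Then~\eqref{eq:crude} gives $\bE\tr V_t\le C\exp(t^{1/3})$. Markov's inequality and Lemma~\ref{lem:est} with $y=2t^{1/3}$ yield
\begin{equation}\label{eq:cons}
\bP\big(|\hat\theta_t-\theta|>t^{-1/20}\big)\le C\exp(-t^{1/3}).
\end{equation}

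Next, partition the sample space into $\cN_k$, $\cO_k:=\{X_k>b_k\}$ and the remainder $\cM_k$. On $\cN_k$, the first step gives $\bE_k|x_{\tau_k+1}|^r\le C(1+X_k)^r$, and Lemma~\ref{lem:contr} applies to the later steps. Since $\gamma^{h_k}b_k\le C$,
\begin{equation}\label{eq:nom}
\bE_kX_{k+1}^r\le C,\qquad \bE_k|z_t|^2\le C(1+X_k^2)\quad(\tau_k\le t<\tau_{k+1})\qquad\text{on }\cN_k .
\end{equation}
On $\cM_k$ we have $X_k\le b_k$, so \eqref{eq:crude} and~\eqref{eq:cons} give
\begin{equation}\label{eq:mis}
\bE[Z_k+X_{k+1}^2;\cM_k]\le C\exp(-\tau_k^{1/3}/2)\le Cb_k^{2-r}.
\end{equation}
Put $a_k:=\bE[X_k^2;\cO_k]$, and split $a_{k+1}$ over the partition. On $\cO_k$ use Lemma~\ref{lem:rec}, and on $\cM_k$ use~\eqref{eq:mis}. On $\cN_k$ use~\eqref{eq:nom} together with $X_{k+1}^2\one_{\cO_{k+1}}\le b_k^{2-r}X_{k+1}^r$. The result is
\[
a_{k+1}\le a_k/2+Cb_k^{2-r}.
\]
Since $b_{k+1}/b_k\to1$, it follows that $a_k\le Cb_k^{2-r}\le C\exp(-c\tau_k^{1/8})$.

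Now $\bP(\cO_k)\le a_k$, and Lemma~\ref{lem:rec} gives $\bE[Z_k+X_{k+1}^2;\cO_k]\le h_k\exp(N_k^C)a_k$. Combined with \eqref{eq:cons} and~\eqref{eq:mis}, this shows that $\bP(\cN_k^c)$ and $\bE[Z_k+X_{k+1}^2;\cN_k^c]$ are negligible. By~\eqref{eq:nom}, $\bE X_k^2\le C$, and then $\bE|z_t|^2\le C$.

For the last claim, \eqref{eq:nom} gives $\bE[Z_k;\cB_k\cap\cN_k]\le Ch_k\bE[1+X_k^2;\cB_k]$. By H\"older's inequality and~\eqref{eq:nom},
\[
\bE[X_k^2;\cB_k]\le\bE[X_k^2;\cN_{k-1}^c]+C\,\bP(\cB_k)^{1-2/r},
\]
which is negligible.
\end{proof}

The next lemma shows that packet losses excite a regular system.
\begin{lemma}\label{lem:good}
There are events $\cD_k\subset\cN_k$ in $\cF_{\tau_k}$, with $\bP(\cD_k^c)$ negligible, on which \eqref{eq:estbd} holds for $t=\tau_k$ and $y=\log^2t$. If $\cC\subset\Treg$, they can be chosen so that, on $\cD_k$, also $\lambda_t\ge ct$, $\cA_t=[1,t)$, and the rule does not probe at time $t$.
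\end{lemma}
\begin{proof}
Take $\cD_k=\emptyset$ for small $k$. By Lemma~\ref{lem:state}, $\bP(\tr V_t>e^y)\le Cte^{-y}$, which is negligible. So the first claim follows from Lemma~\ref{lem:est}.

Let $\cC\subset\Treg$. At least $t/4$ of the times $s\in[t/2,t)$ do not start an episode. If such an $s$ lies in episode $j$, put $L_s:=K_j$ on $\cN_j$ and $L_s:=K$ otherwise. Let $\tilde z_s:=(x_s,\ell_sL_sx_s)$. The gain $L_s$ is $\cG_{s-1}$-measurable. Given $\cG_{s-1}$ and $\ell_s$, for a unit vector $v=(a,b)$, the variable $v^\top\tilde z_s$ is Gaussian with variance $|a+\ell_sL_s^\top b|_W^2$.

Since $K$ has full row rank and $\|L_s-K\|\le Ct^{-1/20}$, we have $\max\{|a|,|a+L_s^\top b|\}\ge c$. Both values of $\ell_s$ have probability at least $c$. Thus Lemma~\ref{lem:excite} applies to $(\tilde z_s)$ with $\Lambda=e^y$. By Lemma~\ref{lem:state}, outside an event of negligible probability, $\tilde z_s=z_s$ for all these $s$. Hence $\lambda_t\ge ct$ outside an event of negligible probability. For large $t$ this exceeds $2t^{3/4}$, which gives the other two properties.
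\end{proof}

\section{Regret Analysis of MCE-NCS}
The first two lemmas of this section hold for every policy with finite expected cost up to time $T$. Define
\[
g_t:=\ell_t|u_t-Kx_t|_H^2+(1-\ell_t)|u_t|_R^2,\qquad \rho(T):=\sum_{t\le T}\bE g_t .
\]
\begin{lemma}\label{lem:bell}
The variables $\mu_t:=(p-\ell_t)|Kx_t|_H^2+2w_t^\top PGz_t+|w_t|_P^2-J$ are martingale differences, and
\begin{gather}
\cR(T)=\sum_{t\le T}(g_t+\mu_t)+|x_1|_P^2-|x_{T+1}|_P^2,\label{eq:path}\\
(1-e^{-cT})\,\rho(\lfloor T/2\rfloor)-C\le\bE\cR(T)\le\rho(T)+C.\label{eq:sand}
\end{gather}
\end{lemma}
\begin{proof}
Independence of $\ell_t$ and $w_t$ from the past gives $\bE[\mu_t\mid\cF_t]=0$. By \eqref{eq:ric} and~\eqref{eq:sq},
\[
|x_t|_Q^2+|u_t|_R^2-J+|x_{t+1}|_P^2-|x_t|_P^2=g_t+\mu_t .
\]
Summing gives~\eqref{eq:path} and the upper bound. With $a:=1/\|P\|$ and $v_t:=\bE|x_t|_P^2$, the same identity gives $v_{t+1}\le(1-a)v_t+J+\bE g_t$. Substituting the resulting bound on $v_{T+1}$ into the mean of~\eqref{eq:path} yields $\bE\cR(T)\ge\sum_{t\le T}\big(1-(1-a)^{T-t}\big)\bE g_t-J/a$.
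\end{proof}

A superscript $\circ$ marks a quantity produced by the oracle from the same $x_1$, noise and channel. For regular $\theta$, the gradient of the log-likelihood at time $t$ is
\[
\xi_t:=\Big(W^{-1}S_t,\ \sum_{s<t}\frac{\ell_s-p}{pq}\Big),\qquad S_t:=S([1,t)).
\]
\begin{lemma}[Comparison with the oracle]\label{lem:couple}
Let $d_t:=x_t-x_t^\circ$. Then
\[
\bE|d_{T+1}|^2+\sum_{t\le T}\bE|z_t-z_t^\circ|^2\le C\rho(T),\qquad \bE|S_T-S_T^\circ|^2\le C\rho(T).
\]
\end{lemma}
\begin{proof}
Put $e_t:=\ell_t(u_t-Kx_t)$, so that $|e_t|^2\le Cg_t$. We have $d_1=0$ and $d_{t+1}=(A+\ell_tBK)d_t+Be_t$, where $\ell_t$ is independent of $d_t$. Lemma~\ref{lem:contr} gives $\|P^{1/2}d_{t+1}\|_2\le\gamma\|P^{1/2}d_t\|_2+C\|e_t\|_2$. By Young's convolution inequality, $\sum_{t\le T+1}\bE|d_t|^2\le C\rho(T)$. The first claim follows since $z_t-z_t^\circ=(d_t,\ e_t+\ell_tKd_t)$. The second follows from the orthogonality of the terms $w_s(z_s-z_s^\circ)^\top$.
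\end{proof}

We return to MCE-NCS, for which $g_t\le C|z_t|^2$. By Lemmas \ref{lem:state} and~\ref{lem:good}, the events $\cD_k^c$ contribute at most $C$ to $\rho(T)$ in total. On $\cD_k$, the first step of the episode satisfies
\[
\bE_kg_{\tau_k}\le C(1+X_k^2)\big(\|\Delta_k\|^2+\one\{\text{probe at }\tau_k\}\big).
\]
For $t=\tau_k+i$ with $1\le i<h_k$, Lemma~\ref{lem:contr} gives
\[
\bE_kg_t=p\tr\big(\Delta_k^\top H\Delta_k\,\bE_kx_tx_t^\top\big)\le(1+C\tau_k^{-1/20})\psi(\Delta_k)+C\gamma^{2i}\|\Delta_k\|^2(1+X_k^2).
\]
Therefore $\rho(T)\le C+CR_1+R_2$, where
\begin{align*}
R_1&:=\sum_{\tau_k\le T}\bE\big[(1+X_k^2)\big(\|\Delta_k\|^2+\one\{\text{probe at }\tau_k\}\big);\cD_k\big],\\
R_2&:=\sum_{\tau_k\le T}h_k(1+C\tau_k^{-1/20})\,\bE[\psi(\Delta_k);\cD_k].
\end{align*}
Since $h_k=\tau_{k+1}-\tau_k$ is of order $\tau_k^{1/4}$, comparison with integrals gives
\begin{equation}\label{eq:sums}
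\sum_{\tau_k\le T}\frac{h_k}{\sqrt{\tau_k}}\le C\sqrt T,\qquad \sum_{\tau_k\le T}\frac{h_k}{\tau_k}\le\log T+C,\qquad \sum_k\frac{h_k}{\tau_k^{1+a}}<\infty\quad(a>0).
\end{equation}

\subsection{Bounding $R_1$}
\begin{lemma}\label{lem:R1}
We have $R_1\le C\sqrt T$. If $\cC\subset\Treg$, then $R_1\le C$.
\end{lemma}
\begin{proof}
Recall that $\bE X_k^2\le C$ and $|\cP\cap[1,T]|\le C\sqrt T$. On $\cD_k$ we have $\|\Delta_k\|^2\le C\tau_k^{-1/2}\log^2\tau_k\le Ch_k\tau_k^{-1/2}$. In the regular case there is no probe on $\cD_k$, and $\|\Delta_k\|^2\le C\tau_k^{-1}\log^2\tau_k\le Ch_k\tau_k^{-9/8}$. Now use~\eqref{eq:sums}.
\end{proof}

\subsection{Bounding $R_2$}
\begin{lemma}\label{lem:R2}
We have $R_2\le C\sqrt T$. If $\cC\subset\Treg$, then $R_2\le\kappa(\theta)\log T+C$.
\end{lemma}
\begin{proof}
Let $t=\tau_k$. On $\cD_k\cap\{\lambda_t\ge t^{3/4}\}$, \eqref{eq:estbd} gives $|\hat\theta_t-\theta|^2\le Ct^{-3/4}\log^2t$. On the rest of $\cD_k$, \eqref{eq:err} and~\eqref{eq:estbd} give $|\hat G(\cA_t)-G|^2\le C(|S(\cP_t)|^2+1)/t$. Moreover
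\[
\bE|S(\cP_t)|^2=\tr(W)\sum_{s\in\cP_t}\bE|z_s|^2\le C\sqrt t,\qquad \bE|\hat p_t-p|^2\le C/t .
\]
So $\bE[\psi(\Delta_k);\cD_k]\le C/\sqrt t$, and the first claim follows from~\eqref{eq:sums}. With Lemma~\ref{lem:R1}, we now know that $\rho(t)\le C\sqrt t$.

Let $\cC\subset\Treg$, and put
\[
\eta_t:=\frac1t\,\cI^{-1}\xi_t^\circ=\frac1t\Big(S_t^\circ M^{-1},\ \sum_{s<t}(\ell_s-p)\Big).
\]
The last coordinate of $\hat\theta_t-\theta-\eta_t$ equals $q/t$. On $\cD_k$, by~\eqref{eq:err}, its matrix part equals
\begin{equation}\label{eq:lin}
(S_t-S_t^\circ-G)V_t^{-1}+\frac1tS_t^\circ\big[(V_t/t)^{-1}-M^{-1}\big].
\end{equation}
On $\cD_k$ we have $\lambda_t\ge ct$. So by Lemma~\ref{lem:couple} the first term, restricted to $\cD_k$, has $L^2$ norm at most $Ct^{-3/4}$.

For the second term, let $\chi:=\|(V_t/t)^{-1}-M^{-1}\|\one_{\cD_k}$. Then $\chi\le C\min\{1,\|V_t/t-M\|\}$. Lemma~\ref{lem:couple} and the Cauchy--Schwarz inequality give
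\[
\bE\|V_t-V_t^\circ\|\le C\big(\rho(t)+\sqrt{t\rho(t)}\big)\le Ct^{3/4}.
\]
With Lemma~\ref{lem:oracle} of the Appendix, this yields $\bE\chi\le Ct^{-c}$. Since $\chi$ is bounded, $\|\chi\|_{2r/(r-2)}\le Ct^{-c}$ for a smaller $c$. Also $\|S_t^\circ\|_r\le C\sqrt t$ by Lemma~\ref{lem:oracle}. By H\"older's inequality, the second term of~\eqref{eq:lin}, restricted to $\cD_k$, has $L^2$ norm at most $Ct^{-1/2-c}$.

On $\cD_k$, Taylor's theorem gives $\|\Delta_k-DK[\hat\theta_t-\theta]\|\le Ct^{-1}\log^2t$. Hence
\[
\|(\Delta_k-DK[\eta_t])\one_{\cD_k}\|_2\le Ct^{-1/2-c}.
\]
By Lemma~\ref{lem:oracle},
\[
\bE\,\psi(DK[\eta_t])=t^{-2}\tr\big(\Psi\cI^{-1}\Cov(\xi_t^\circ)\cI^{-1}\big)\le\kappa(\theta)/t+C/t^2 .
\]
As $\sqrt\psi$ is a norm, we conclude that $\bE[\psi(\Delta_k);\cD_k]\le\kappa(\theta)/t+Ct^{-1-c}$. Now use~\eqref{eq:sums}.
\end{proof}

\section{Lower Bounds on Regret}
Let $U\subset\Theta$ be a compact neighborhood of $\theta_0$ in $\Theta$. Define $\rho^*(T):=\inf\sup_{\theta\in U}\rho(T)$, where the infimum is over all policies whose expected cost up to time $T$ is finite on $U$. These policies may depend on $T$, $U$ and $W$. A subscript $0$ means evaluation at $\theta_0$.

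\begin{lemma}\label{lem:low1}
If $\theta_0$ is regular, then $\liminf_{T\to\infty}\rho^*(T)/\log T\ge\kappa_0$.
\end{lemma}
\begin{proof}
We may shrink $U$ so that $U\subset\Treg$, and we need only consider policies with $\sup_U\rho(T)\le\kappa_0\log T$. Fix a small $\epsilon>0$ and a large $\Lambda$. Draw $\theta$ from a density $\pi=f^2$, where $f$ is smooth and supported within distance $\epsilon$ of $\theta_0$. In this proof, expectations include the draw of $\theta$, so $\bE|\nabla\log\pi|^2<\infty$. Constants $C$ do not depend on $\epsilon$ or $\Lambda$. The $o(\cdot)$ terms refer to $T\to\infty$ with $\epsilon,\Lambda$ fixed, and are uniform over the policies and times considered.

Call $t\in[\log^2T,T]$ \emph{typical} if $\bE|d_t|^2\le1/\log T$. By Lemma~\ref{lem:couple}, at most $C\log^2T$ times in this range are not typical. Hence
\begin{equation}\label{eq:typ}
\sum_{t\text{ typical}}1/t\ge(1-o(1))\log T .
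\end{equation}

Fix a typical $t$. The \emph{data} are the seed and $(x_1,\ell_1,\ldots,\ell_{t-1},x_t)$. Let $\bar u$ be the input that the policy chooses if $\ell_t=1$; it is a function of the data. Put $e:=\bar u-K(\theta)x_t$ and $\langle a,b\rangle:=p_0a^\top H_0b$. Then $\bE g_t\ge(1-C\epsilon)\bE\langle e,e\rangle$.

The joint density of $\theta$ and the data is $\pi(\theta)\prod_{s<t}p^{\ell_s}q^{1-\ell_s}\varphi_W(x_{s+1}-Gz_s)$, where $\varphi_W$ is the noise density and each $z_s$ is a function of the data. Its logarithmic gradient in $\theta$ is $\bar\xi:=\xi_t+\nabla\log\pi$. Let $\phi$ be the projection onto the ball of radius $\Lambda$ in $\bR^n$, and set
\[
Y[\delta]:=DK_0[\cI_0^{-1}\delta]=\sum_i\delta_iY_i,\qquad \zeta:=Y[\bar\xi]\,\phi(x_t).
\]
Both $e$ and $\zeta$ are in $L^2$. Integrating by parts in $\theta$, with the data fixed, gives
\[
\bE\langle e,\zeta\rangle=\sum_i\bE\big\langle\partial_iK(\theta)x_t,\,Y_i\phi(x_t)\big\rangle .
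\]
We have $\|x_t-x_t^\circ\|_2=o(1)$ and $\bE[x_t^\circ x_t^{\circ\top}\mid\theta]=\Sigma(\theta)+o(1)$. By Lemma~\ref{lem:contr}, $\|x_t^\circ-\phi(x_t^\circ)\|_2\le C\Lambda^{1-r/2}$. Also $\sum_ip_0\tr(\partial_iK_0^\top H_0Y_i\Sigma_0)=\tr(\Psi_0\cI_0^{-1})=\kappa_0$. Therefore
\begin{equation}\label{eq:num}
\bE\langle e,\zeta\rangle\ge\kappa_0-C\epsilon-C\Lambda^{1-r/2}-o(1).
\end{equation}

To bound $\zeta$, we decouple its two factors. Let $t':=t-\lfloor\sqrt t\rfloor$. Let $x'$ be the state at time $t$ of the oracle restarted from $0$ at time $t'$. Given $\theta$, the vectors $x'$ and $\xi_{t'}^\circ$ are independent. Put $\zeta':=Y[\xi_{t'}^\circ]\phi(x')$, so that
\[
|\zeta-\zeta'|\le C\Lambda|\bar\xi-\xi_{t'}^\circ|+C|\xi_{t'}^\circ|\,|\phi(x_t)-\phi(x')| .
\]
By Lemma~\ref{lem:couple}, $\bE|\bar\xi-\xi_{t'}^\circ|^2\le C(\bE|\nabla\log\pi|^2+\log T+\sqrt t)=o(t)$. By Lemma~\ref{lem:contr}, $\|x_t^\circ-x'\|_2=o(1)$. So $\phi(x_t)-\phi(x')$ tends to zero in $L^2$ and, being bounded, also in $L^{2r/(r-2)}$. H\"older's inequality and Lemma~\ref{lem:oracle} give $\|\zeta-\zeta'\|_2=o(\sqrt t)$.

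Since $\bE[\phi(x')\phi(x')^\top\mid\theta]\preceq\Sigma(\theta)\preceq(1+C\epsilon)\Sigma_0$, independence and Lemma~\ref{lem:oracle} now give
\begin{equation}\label{eq:den}
\bE\langle\zeta,\zeta\rangle\le(1+C\epsilon)\,\bE\,\psi_0(Y[\xi_{t'}^\circ])+o(t)\le t\,(\kappa_0+C\epsilon+o(1)).
\end{equation}
Finally, $\langle e,e\rangle\ge2\langle e,\zeta\rangle/t-\langle\zeta,\zeta\rangle/t^2$. By \eqref{eq:num} and~\eqref{eq:den},
\[
\bE g_t\ge\big(\kappa_0-C\epsilon-C\Lambda^{1-r/2}-o(1)\big)/t .
\]
Sum over typical $t$ using~\eqref{eq:typ}, and bound the average over $\pi$ by the supremum over $U$. Let $T\to\infty$, and then let $\Lambda\to\infty$ and $\epsilon\to0$.
\end{proof}

\begin{lemma}\label{lem:low2}
If $\theta_0$ is not regular and $A_0\ne0$, then $\liminf_{T\to\infty}\rho^*(T)/\sqrt T>0$.
\end{lemma}
\begin{proof}
We drop the subscript $0$. First, $F\ne0$: otherwise $RK=-B^\top PF=0$, and then $A=0$. Choose $y$ with $y^\top PF\ne0$. If $p<1$, choose a unit vector $v$ with $v^\top K=0$. If $p=1$, choose any unit vector $v\in\bR^m$. Put $\dot B:=yv^\top$, $\dot A:=-\dot BK$ and $\dot p:=0$. Then $q\dot A=0$, so \eqref{eq:var} gives $\dot P=0$ and $\dot K=-H^{-1}vy^\top PF\ne0$.

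Let $\theta':=\theta+T^{-1/4}\dot\theta$, which lies in $U$ for large $T$, and let $K'$ be its gain. Define
\[
E:=\sum_{t\le T}\ell_t|u_t-Kx_t|^2,\qquad E':=\sum_{t\le T}\ell_t|u_t-K'x_t|^2 .
\]
There is a deterministic unit vector $a$ with $|(K'-K)x|\ge cT^{-1/4}|a^\top x|$ for all $x$. For $t\ge2$ we have $\bP_\theta(\ell_t|a^\top x_t|\ge c\mid\cG_{t-1})\ge c$. By comparison with a binomial variable, there is $c_1>0$ such that, for every policy,
\begin{equation}\label{eq:sep}
\bP_\theta\big(E+E'\ge2c_1\sqrt T\big)\ge1-e^{-cT}.
\end{equation}

Suppose $\rho(T)\le\epsilon\sqrt T$ under both $\theta$ and $\theta'$. Almost surely $\dot Gz_t=\ell_t\dot B(u_t-Kx_t)$. So the Kullback--Leibler divergence between the laws of the trajectory satisfies
\[
\mathrm{KL}(\bP_\theta\,\|\,\bP_{\theta'})\le CT^{-1/2}\,\bE_\theta E\le C\epsilon .
\]
Markov's and Pinsker's inequalities give $\bP_\theta(E\ge c_1\sqrt T)\le C\epsilon$ and $\bP_\theta(E'\ge c_1\sqrt T)\le C\epsilon+C\sqrt\epsilon$. For small $\epsilon$ this contradicts~\eqref{eq:sep}.
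\end{proof}

\section{Main Result}
For $U\subset\Theta$ let $\cR^*(T,U):=\inf\sup_{\theta\in U}\bE\cR(T)$. The infimum is over all policies, including those that know $T$, $U$ and $W$.

\begin{theorem}[Optimal regret]\label{thm:main}
Consider the NCS~\eqref{eq:dyn} under Assumption~\ref{as}, with $\kappa$ as in~\eqref{eq:kappa}. For each compact $\cC\subset\Theta$ there are $C<\infty$ and $r>2$ such that MCE-NCS satisfies the following for all $\theta\in\cC$ and $T\ge2$.
\begin{enumerate}
\item[(a)] $\bE\cR(T)\le C\sqrt T$.
\item[(b)] If $\cC\subset\Treg$, then
\[
\bE\cR(T)\le\kappa(\theta)\log T+C,\qquad \bE|\cR(T)-\cR^\circ(T)|\le CT^{1/r}\sqrt{\log T}=o(\sqrt T).
\]
\end{enumerate}
Conversely, let $U$ be any neighborhood of $\theta_0$ in $\Theta$.
\begin{enumerate}
\item[(c)] If $\theta_0$ is regular, then $\liminf_{T\to\infty}\cR^*(T,U)/\log T\ge\kappa(\theta_0)>0$.
\item[(d)] If $\theta_0$ is not regular and $A_0\ne0$, then $\liminf_{T\to\infty}\cR^*(T,U)/\sqrt T>0$.
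\end{enumerate}
In particular, for every closed ball $U\subset\Treg$ of positive radius,
\[
\cR^*(T,U)=\Big(\max_{\theta\in U}\kappa(\theta)+o(1)\Big)\log T ,
\]
and MCE-NCS attains this value without knowing $U$.
\end{theorem}
\begin{proof}
The bounds on $\bE\cR(T)$ in (a) and (b) follow from~\eqref{eq:sand} and Lemmas \ref{lem:R1} and~\ref{lem:R2}. The second bound in (b) follows from Lemma~\ref{lem:real} of the Appendix, since $\rho(T)\le C\log T$.

For (c) and (d), shrink $U$ to a compact neighborhood. A policy with infinite expected cost somewhere on $U$ has infinite worst-case regret. For the other policies, combine~\eqref{eq:sand} with Lemmas \ref{lem:low1} and~\ref{lem:low2} at horizon $\lfloor T/2\rfloor$.

The last statement follows from (b), from (c) at the interior points of $U$, and from the continuity of $\kappa$.
\end{proof}

\emph{The scalar system of~\cite{sk}.} Part (b) applies whenever $p<1$ and $AB\ne0$. The matrix $\cI$ is diagonal in the coordinates $(\delta_A,\ \delta_A+K\delta_B,\ \delta_p)$. Writing $K_A,K_B,K_p$ for the partial derivatives of $K$, we get
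\[
\kappa=H\left[\frac pq\,W\Big(K_A-\frac{K_B}{K}\Big)^2+W\Big(\frac{K_B}{K}\Big)^2+p^2q\,\Sigma K_p^2\right].
\]
At $p=1$, \eqref{eq:var} gives $K_A-K_B/K=PF/(HK)\ne0$. So $\kappa$ grows like $1/q$ as $p\to1$: a nearly perfect channel supplies few free experiments.

\emph{Realized regret.} The variable $\cR(T)$ contains the fluctuations of the cost around its mean, which the oracle has too. Following~\cite{ftm}, the second bound in (b) therefore compares the two policies on the same sample path. It shows that, with probability at least $1-\delta$, the realized cost of MCE-NCS is within $CT^{1/r}\sqrt{\log T}/\delta$ of the oracle's.

A polylogarithmic dependence on $1/\delta$ is impossible for unstable plants. Suppose $n=1$, $|A|>1$ and $p<1$. With probability at least $q^T/2$, all packets are lost and the cost is exponential in $T$, whatever the policy. For such plants no bound on $\cR(T)$ that is polynomial in $T$ and $\log(1/\delta)$, including the one stated in~\cite{sk}, can hold at every confidence level $\delta$. Our proofs use no result of~\cite{sk}.

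\section{Conclusion and Future Work}
When the optimal gain has full row rank, packet losses lower the optimal regret from order $\sqrt T$ to $\kappa\log T$. A single rule attains this constant, and also the optimal order $\sqrt T$ on the remaining systems with $A\ne0$. It needs only mean-square stabilizability.

Several questions remain. We have not made the additive constant explicit, and the recovery list is exponentially long in the number of parameters, so an efficient recovery method would be useful. We have not determined the leading constant in the $\sqrt T$ regime, or the optimal order at $A=0$. Non-Gaussian noise and channels with memory are natural extensions.

\section*{Appendix}
The first lemma is a standard small-ball argument; compare~\cite{smtjr}.
\begin{lemma}[Excitation]\label{lem:excite}
Let $y_1,\ldots,y_j\in\bR^d$ be adapted to a filtration $(\mathcal H_i)$. Suppose that $\bP(|v^\top y_i|\ge\beta\mid\mathcal H_{i-1})\ge\beta>0$ for every $i$ and every unit vector $v$. Then, for $\Lambda\ge1$,
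\[
\bP\Big(\lmin\Big(\sum_iy_iy_i^\top\Big)<\frac{\beta^3j}{8},\ \sum_i|y_i|^2\le\Lambda\Big)\le\Big(\frac{72\Lambda}{\beta^3}\Big)^{d/2}e^{-\beta j/8}.
\]
\end{lemma}
\begin{proof}
Let $f(v):=(\sum_i(v^\top y_i)^2)^{1/2}$. For fixed $v$, the number of $i$ with $|v^\top y_i|\ge\beta$ stochastically dominates a binomial$(j,\beta)$ variable. So $f(v)\ge(\beta^3j/2)^{1/2}$ except with probability $e^{-\beta j/8}$. Take a union bound over an $\epsilon$-net of the unit sphere with $\epsilon:=(\beta^3/(8\Lambda))^{1/2}$ and at most $(3/\epsilon)^d$ points. If $\sum_i|y_i|^2\le\Lambda$, then $f$ is $\sqrt\Lambda$-Lipschitz. So the bound on the net gives $f\ge(\beta^3j/8)^{1/2}$ on the whole sphere.
\end{proof}

\begin{lemma}[The oracle]\label{lem:oracle}
If $\cC\subset\Treg$, then $\bE\xi_t^\circ=0$ and
\[
\|\xi_t^\circ\|_r\le C\sqrt t,\qquad \|\Cov(\xi_t^\circ)-t\cI\|\le C,\qquad \bE\|V_t^\circ/t-M\|\le Ct^{2/r-1}.
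\]
\end{lemma}
\begin{proof}
Burkholder's inequality~\cite{burk} implies the following for $a>1$: a sum of $t$ martingale differences that are bounded in $L^a$ has $L^a$ norm $O(t^{\max\{1/2,1/a\}})$. By Lemma~\ref{lem:contr}, $\|z_s^\circ\|_r\le C$. The increments of $\xi_t^\circ$ are thus martingale differences bounded in $L^r$, which gives the first bound.

The two components of an increment are uncorrelated, since $w_s$ is centered and independent of $(z_s^\circ,\ell_s)$. So the covariance of the $s$-th increment is $\cI$ with $M$ replaced by $\bE z_s^\circ z_s^{\circ\top}=M+O(\gamma^{2s})$. This gives the second bound.

Let $O_s:=x_s^\circ x_s^{\circ\top}$. The martingale differences $O_{s+1}-\cT_K(O_s)-W$ are bounded in $L^{r/2}$. Their sum over $s<t$ equals $(I-\cT_K)\sum_{s<t}(O_s-\Sigma)+O_t-O_1$. Hence $\bE\|\sum_{s<t}(O_s-\Sigma)\|\le Ct^{2/r}$. Let $\mathcal Z$ be the linear map $\Sigma\mapsto M$ defined by~\eqref{eq:M}. The matrices $z_s^\circ z_s^{\circ\top}-\mathcal Z(O_s)$ are also martingale differences bounded in $L^{r/2}$, and the third bound follows.
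\end{proof}

\begin{lemma}[Realized cost]\label{lem:real}
For every policy with finite expected cost, $\bE|\cR(T)-\cR^\circ(T)|\le C\rho(T)+CT^{1/r}\sqrt{\rho(T)}$.
\end{lemma}
\begin{proof}
Write $\rho=\rho(T)$. Subtract~\eqref{eq:path} for the oracle from~\eqref{eq:path} for the policy, noting that $g_t^\circ=0$. The sum of the $g_t$ has mean $\rho$. By Lemma~\ref{lem:couple}, the terminal terms differ by at most $C(\rho+\sqrt\rho)$ in $L^1$, and $\sum_tw_t^\top PG(z_t-z_t^\circ)$ has $L^2$ norm at most $C\sqrt\rho$.

What remains is the martingale with increments $(p-\ell_t)(|Kx_t|_H^2-|Kx_t^\circ|_H^2)$. These are at most $C|d_t|(|d_t|+|x_t^\circ|)$ in absolute value. Davis's inequality (see~\cite{burk}) bounds the $L^1$ norm of a martingale by a universal constant times the mean of its square function. Here that mean is at most
\[
C\,\bE\sum_{t\le T}|d_t|^2+C\,\bE\Big[\max_{t\le T}|x_t^\circ|\Big(\sum_{t\le T}|d_t|^2\Big)^{1/2}\Big].
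\]
Now use the Cauchy--Schwarz inequality, Lemma~\ref{lem:couple}, and $\|\max_{t\le T}|x_t^\circ|\|_2\le(\sum_{t\le T}\bE|x_t^\circ|^r)^{1/r}\le CT^{1/r}$.
\end{proof}

\end{document}
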